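# Approximation schemes for $k$-trees, $k$-tours and orienteering in doubling metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

*We give a randomized polynomial time approximation scheme for the minimum tree spanning $k$ vertices in any metric of bounded doubling dimension. In the same metrics the method yields randomized polynomial time approximation schemes for the minimum tour through $k$ vertices, for orienteering without any violation of the budget, and for minimum latency.*

## 1. Introduction

Let $V$ be a set of $n$ points with a metric $c$. A *$k$-tree* is a tree on at least $k$ of the points, a *$k$-tour* is a closed walk through at least $k$ of them, and a *$k$-path* is a walk through at least $k$ of them with given ends $s,t$. For the minimum $k$-tree in a general metric, Blum, Ravi and Vempala [5] obtained the first constant guarantee. It was lowered to 3 by Garg [9], then to $2+\epsilon$ [2], to 2 [10] and recently to below 1.95 [11]. No approximation scheme exists in this generality unless **P** = **NP**.

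Garg [9] compared his guarantee with those known for points in the plane, a case then only believed to be easier. Arora [1] and Mitchell [15] confirmed the belief by giving approximation schemes, and Le [14] has recently given one for planar and minor-free graphs. We ask whether low dimension is enough, without any Euclidean or topological structure. A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius.

For fixed $d$, the method of Talwar [18] gives approximation schemes that run in quasi-polynomial time. Ren and Salavatipour [16] obtained such schemes for the $k$-path and for orienteering. Polynomial time was achieved for the traveling salesman problem by Bartal, Gottlieb and Krauthgamer [3], and later for Steiner forests [6] and prize-collecting tours and trees [7]. These algorithms estimate from the input where the optimum is dense, and solve such regions separately. A quota stands in the way of this estimate, since the number of points that the optimum takes from one region depends on all the others. To our knowledge no polynomial time scheme was known in doubling metrics for any of the problems in the theorem below.

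The *excess* of an $s$–$t$ walk is its cost minus $c(s,t)$. The *latency* of a walk that starts at a root and visits all points is the sum of the times at which it first reaches them.

**Theorem 1.1** *Fix $d$ and $\epsilon>0$. In metrics of doubling dimension at most $d$, each of the following can be found in polynomial time with probability at least $1/2$.*

1. *A $k$-tree, $k$-tour or $k$-path of cost at most $1+\epsilon$ times the minimum. Trees and tours may be rooted or unrooted.*
2. *A $k$-path of excess at most $1+\epsilon$ times the minimum.*
3. *Given non-negative prizes on the points and a feasible budget, an $s$–$t$ walk (orienteering) or a rooted tree that respects the budget and collects at least $1-\epsilon$ times the maximum prize.*
4. *A walk of latency at most $1+\epsilon$ times the minimum.*

*In (1) the running time is a function of $d$ and $\epsilon$ times a fixed polynomial in the input size. In (2)–(4) the exponent depends on $d$ and $\epsilon$.*

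Some bound on the dimension is necessary, since the traveling salesman problem is APX-hard in dimension $O(\log n)$ [19].

All four parts follow from one structure theorem. It modifies an arbitrary connected graph through $s$ and $t$ so that, in every cluster of a hierarchical partition, only a constant number of vertices have edges that leave the cluster. The modification costs $\epsilon$ times the *excess* of the graph. The partition depends on the graph, but its clusters come from a family of polynomial size that is drawn beforehand. Density therefore appears only in the analysis, and the algorithm never has to estimate it.

Several ideas are borrowed. Patching is due to Arora [1], and its use with random ball partitions to Talwar [18]. Letting the dynamic program choose among several random radii is from [3], and so is paying for dense regions by removing them; see also Gottlieb [12]. Lemma 2.2 is in the spirit of the multiscale inequality of Jones [13]. Blum et al. [4] measured excess by levels of distance from $s$. The two reductions in Section 6 follow Chen and Har-Peled [8] and Sitters [17].

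Section 2 proves two lower bounds on the excess. Section 3 describes the family of clusters and the dynamic program, and Section 4 proves the structure theorem. Parts (1) and (2) of Theorem 1.1 are derived in Section 5, and parts (3) and (4) in Section 6.

## 2. The Lower Bounds

We scale the metric so that distinct points are at distance at least 16. We assume $d\ge1$ and $\epsilon\le 1$. A *scale* is one of the numbers $1,2,4,\dots,R_{\max}$, where $R_{\max}$ is the least power of two that is at least the diameter. We write $B(z,\rho)$ for the set of points within distance $\rho$ of $z$.

An *$r$-net* of a set is a maximal subset whose pairwise distances exceed $r$. The dimension is used only through the *packing bound*: a ball of radius $\rho\ge r$ contains $O((\rho/r)^d)$ points of an $r$-net. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$ and on the number $\mu$ of graphs introduced in Section 3.

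For each scale $R$ fix an $R$-net $Y_R$ of $V$. The *balls of scale $R$* are the sets $B(z,10R)$ with $z\in Y_R$.

In this section $H$ is a connected multigraph on a vertex set $U\subseteq V$ that contains $s$ and $t$, possibly with $s=t$. Its excess is $\Delta=c(H)-c(s,t)$. The first bound says that many long edges can meet near a point only at the expense of excess.

**Claim 2.1** *The edges of $H$ can be given non-negative* deficits *that sum to $\Delta$ and have the following property. For any $\lambda>0$ and any ball of radius $\rho$, at most $4+2\rho/\lambda$ edges have an end in the ball, cost at least $2\lambda$, and deficit at most $\lambda$.*

Proof: Let $\phi(v)=c(s,v)$. Since $H$ contains an $s$–$t$ path, every number in $[0,c(s,t))$ lies between the $\phi$-values of the ends of some edge. Give the number to one such edge. The deficit of an edge is its cost minus the measure of the numbers it receives. These deficits are non-negative and sum to $\Delta$.

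The numbers received by an edge $e$ with end $u$ lie in an interval of length $c(e)$ that has $\phi(u)$ as an endpoint. So an edge as in the statement receives measure at least $\lambda$ within distance $2\lambda$ of $\phi(u)$. For $u$ in the ball, all such numbers lie in one interval of length $2\rho+4\lambda$. ■

The second bound concerns dense regions. Choose nested sets $U=N_1\supseteq N_2\supseteq N_4\supseteq\cdots$ such that $N_r$ is an $r$-net of $U$. For a ball $B$ of scale $R$ and a scale $r\le R$, let

$$L(B,r)=R+\text{(minimum cost of a Steiner tree on } N_r\cap B).$$

This quantity does not increase with $r$. The packing bound gives $L(B,r)=O(R\,(R/r)^d)$. A minimum spanning tree costs at most twice as much as a Steiner tree, so $|N_r\cap B|\le 2L(B,r)/r$.

**Lemma 2.2** *There is a constant $q_0=O(1)$ such that for every integer $j\ge1$,*

$$\sum L(B,R/2^j)=O(j\Delta),$$

*where the sum is over all scales $R\ge 2^j$ and all balls $B$ of scale $R$ with $L(B,R/2^j)\ge q_0R$.*

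Proof: Let $F(r)$ be the minimum cost of a connected graph that contains $N_r\cup\{s,t\}$ and whose edges of cost more than $r$ all belong to $H$. Then $F$ is non-increasing and $c(s,t)\le F(r)\le c(H)$. Let $b(R)$ be the number of edges of $H$ with deficit more than $R$. Summing over scales gives

$$\sum_R \big(F(R/2^j)-F(R)\big)\le j\Delta \qquad\text{and}\qquad \sum_R R\,b(R)\le2\Delta .$$

It therefore suffices to fix $R$ and $r=R/2^j$, and to bound the terms of scale $R$ by $O(F(r)-F(R)+R\,b(R))$.

Let $T$ be a tree attaining $F(r)$. Call an edge of $T$ *short* if it costs at most $2R$, and *long* otherwise. Long edges belong to $H$. For $z\in Y_R$ let $w_z$ be the total cost of the short edges with an end in $B(z,11R)$. Let $b_z$ be the number of edges of $H$ with an end in this ball and deficit more than $R$. By Claim 2.1, at most $b_z+O(1)$ long edges have an end in the ball. By the packing bound, $\sum_z b_z=O(b(R))$.

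Put $B=B(z,10R)$, and keep only the edges of $T$ counted in $w_z$. Consider a resulting component that contains a point of $N_r\cap B$. If it leaves $B(z,11R)$, it costs at least $R$. Otherwise it is all of $T$ or contains an end of a long edge. So there are $O(1+b_z+w_z/R)$ such components, and they can be joined by edges of cost at most $20R$. Hence

$$L(B,r)=O(R+w_z+R\,b_z). \tag{1}$$

Let $D=\{z: w_z\ge q_1R\}$ for a constant $q_1$ chosen below, and let $W=\sum_{z\in D}w_z$. We shall show that

$$W=O\big(F(r)-F(R)+R\,b(R)\big). \tag{2}$$

This proves the lemma. Indeed, take $q_0$ large compared with $q_1$. By (1), a term with $L(B,r)\ge q_0R$ is then $O(w_z+R\,b_z)$ if $z\in D$, and $O(R\,b_z)$ otherwise.

To prove (2) we thin out $T$ near $D$. A short edge with an end within $14R$ of some $z\in D$ is counted in $w_{z'}$ for some $z'\in Y_R$ within $15R$ of $z$. Either $z'\in D$ or $w_{z'}\le w_z$. So these edges cost $O(W)$ in all.

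Let $Z$ be the set of points within distance $\rho$ of $D$. By averaging, we can choose $\rho\in[13R,14R]$ so that $O(W/R)$ short edges have exactly one end in $Z$. By Claim 2.1, at most $O(|D|)+b(R)$ long edges have an end in $Z$. The short edges with both ends in $Z$ include all those counted in $W$, and each is counted $O(1)$ times. They therefore cost $\Omega(W)$.

For a constant $\theta<1$, use a $(\theta R/2)$-net of $Z$ to divide $Z$ into pieces of diameter at most $\theta R$. Among the short edges with both ends in $Z$, keep one for each pair of distinct pieces that they join, and delete the rest. The number kept is $O(\theta^{-2d}|D|)$. Within each piece, connect by a star the points of $N_R\cup\{s,t\}$ and the ends of all surviving edges, and discard the other points.

The new graph is connected, because contracting the pieces gives the same adjacencies as in $T$. Its new edges cost at most $R$ each, so it is a candidate for $F(R)$. Thus

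$$F(R)\le F(r)-\Omega(W)+O(\theta W)+O(\theta^{-2d}R|D|)+O(R\,b(R)).$$

Since $R|D|\le W/q_1$, choosing $\theta$ small and then $q_1$ large gives (2). ■

## 3. The Basic Algorithm

For each scale $R$ and each index $i=1,2,\dots$ draw a radius $\rho_{R,i}$ uniformly and independently from $[R,2R]$. Order $Y_R$ arbitrarily, and assign every point to the first net point within distance $\rho_{R,i}$. This defines a partition $\Pi_{R,i}$ of $V$ into parts of diameter at most $4R$. A set is *split* if it meets more than one part.

**Claim 3.1** *A set of diameter $x$ is split by $\Pi_{R,i}$ with probability $O(x/R)$.*

Proof: We may assume $x\le R$. Only $O(1)$ net points lie within $2R$ of the set. For each of them, the radii that capture some but not all of the set form an interval of length at most $x$. ■

A *hierarchy* is built as follows. The set $V$ is the only *cluster* of scale $R_{\max}$. Each cluster $S$ of scale $R$ selects its own index $i$. Its *children* are its non-empty intersections with the parts of $\Pi_{R,i}$, and these are the clusters of scale $R/2$. The clusters of scale $1/2$ are single points. A cluster of scale $R$ has diameter at most $8R$, and so it has $O(1)$ children.

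Let $\nu$ be the number of scales, which is polynomial in the input size, and let $h=\lceil4\log_2(n\nu)\rceil+20$.

**Definition 3.1** *Take a point $v$ and one partition at each of the scales $2R,4R,\dots,2^hR$ that do not exceed $R_{\max}$, with indices that sum to at most $4h$. The intersection of the parts containing $v$ is a* candidate *of scale $R$. A hierarchy is* admissible *if all its indices are at most $4h$ and each cluster is a candidate of its scale.*

An empty intersection is taken to be $V$. There are at most $n2^{4h}$ candidates of each scale, which is a polynomial of absolutely bounded degree. The algorithm draws the radii with $i\le4h$ and lists all candidates.

A *pin* of a cluster $S$, for a given graph, is a vertex in $S$ with an edge that leaves $S$.

Fix $\mu$ pairs $(s_a,t_a)$. A *system* consists of connected multigraphs $H_1,\dots,H_\mu$ with edge multiplicities at most two and $s_a,t_a\in V(H_a)$, together with disjoint sets $A_a\subseteq V(H_a)$. When we seek walks, we also require that $H_a$ have an Euler walk from $s_a$ to $t_a$. This is a condition on the parities of the degrees.

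Points have non-negative integer weights $w$. For each $a$, edges have auxiliary non-negative integer lengths $\ell_a$, which are zero except in Section 6.2. The *profile* of a system is the vector of the numbers $w(A_a)$ and $\ell_a(H_a)$. We only consider profiles with polynomially bounded entries.

**Lemma 3.2** *For constant $\mu$ and $M$, one can compute in polynomial time a list of systems with the following property. Suppose that each graph of some system has at most $M$ pins in every cluster of a common admissible hierarchy. Then the list contains a system with the same profile and no larger total cost.*

Proof: We use dynamic programming over the candidates, in increasing order of scale. A partial solution for $S$ consists of $\mu$ multigraphs within $S$, with disjoint sets $A_a$. Each graph has at most $M+2$ *open* vertices, which include those of $s_a,t_a$ that lie in $S$. Every component must contain an open vertex. For walks, all other vertices must have even degree.

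The *state* records the open vertices, their degree parities, their partition into components, and the profile. There are polynomially many states, and we keep a cheapest partial solution for each. Single points are handled by enumeration.

For a larger scale, try every index $i\le4h$ for which all children are candidates, and every choice of states for the children. Try all ways of adding edges between open vertices of different children, and of choosing the vertices that stay open. The states determine whether the result is a partial solution, and what its state is.

At $V$, output the solutions in which every graph is connected and has the required parities. A system as in the statement gives one sequence of choices, in which the open vertices are the pins and the $s_a,t_a$. ■

## 4. A Structure Theorem

**Theorem 4.1** *For every $d,\mu$ and $\epsilon$ there is a constant $M$ with the following property. Fix connected multigraphs $H_1,\dots,H_\mu$ in a metric of doubling dimension at most $d$, with $s_a,t_a\in V(H_a)$. With probability at least $3/4$ over the radii, there are an admissible hierarchy and connected multigraphs $H'_1,\dots,H'_\mu$ such that for every $a$:*

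1. *$H'_a$ has the same vertices and the same degree parities as $H_a$, and has multiplicities at most two;*
2. *$H'_a$ has at most $M$ pins in every cluster;*
3. *$c(H'_a)\le c(H_a)+\epsilon\,\big(c(H_a)-c(s_a,t_a)\big)$.*

We build the hierarchy from the top down and modify the graphs as we go. All $\mu$ graphs are treated alike, so we describe one of them, $H$, in the notation of Section 2. Its current version is $G$. The vertex set stays equal to $U$, so the nets $N_r$ and the numbers $L(B,r)$ never change.

Assign each point of $U$ to a nearest point of $N_r$, and call the resulting classes *$r$-cells*. They have diameter at most $2r$, and the $1$-cells are single points.

We use a large constant $q\ge q_0$ and a small constant $\gamma\le1/4$, chosen in that order. The constants in $O(\cdot)$ depend on neither. We also use the fact that by doubling some edges of a tree, one can make any even set of its vertices the set of vertices of odd degree.

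### 4.1. Cutting a cluster

Let $S$ be a cluster of scale $R$. Choose a ball $B$ of scale $R$ whose center is within $R$ of a point of $S$. For $r\le R$, the ball contains the center of every $r$-cell that meets $S$. So there are at most $2L(B,r)/r$ such cells.

The four steps below change only edges with both ends in $S$. In particular, an edge that leaves $S$ stays in the graph for good.

**Step 1: Tidy.** Replace $G[S]$ by a cheapest multigraph on $U\cap S$ that has the same degree parities and connects all pairs connected in $G[S]$.

**Claim 4.2** *After Step 1, for every scale $r\le R$, the edges of $G[S]$ of cost at least $16r$ have total cost $O(L(B,r))$.*

Proof: Suppose there are $m$ such edges, of total cost $C\ge16rm$. Pick a representative in $S$ from every $r$-cell that meets $S$. The representatives have a spanning tree of cost $O(L(B,r))$. Attach the ends of the $m$ edges to their representatives, at cost at most $4rm$.

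With some of its edges doubled, this tree can replace the $m$ edges. Minimality gives $C\le O(L(B,r))+8rm\le O(L(B,r))+C/2$. ■

**Step 2: Choose an index.** Given a partition $\Pi_{R,i}$, call an edge of $G[S]$ *crossing* if its ends lie in different parts. For a scale $r\le R$, let $x_r$ be the number of crossing edges of cost at least $16r$, plus the number of $r$-cells that contain an end of a cheaper crossing edge.

For a cell of the latter kind, the ball of radius $17r$ around its center is split. So by Claims 3.1 and 4.2, the expectation of $x_r$ is $O(L(B,r)/R)$.

Let $\hat r$ be the least scale with $L(B,\hat r)<qR$. It exists when $q$ is large, because $L(B,R)=O(R)$. Define

$$P(B)=\sum_{r<\hat r}\frac rR\,L(B,r).$$

An index is *good* if the following conditions hold for each of the $\mu$ graphs.

- (a) $x_{\hat r}\le\kappa q$.
- (b) $\sum_{r<\hat r}r\,x_r\le\kappa P(B)$.
- (c) No ball of radius $\gamma R$ around a pin of $S$ is split.

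By Markov's inequality we can take $\kappa=O(1)$ so that, for each graph, (a) and (b) each fail with probability at most $1/(8\mu)$. Lemma 4.3 below shows that $S$ has $O(q\log(1/\gamma))$ pins. So for small $\gamma$, condition (c) fails with probability at most $1/(4\mu)$.

Given the radii of all larger scales, the indices are therefore good independently, each with probability at least $1/2$. The cluster selects the first good index.

**Step 3: Patch.** A *group* is the intersection of an $\hat r$-cell with a child of $S$. In each group, add a tree on the ends of the crossing edges. For every pair of groups joined by crossing edges, delete an even number of these edges so that one or two remain. Then double some tree edges to restore all parities. This is possible because each group has lost an even number of edge ends. The graph stays connected, and no new edge is crossing.

Only $O(q)$ crossing edges remain. By (a), at most $\kappa q$ of them cost $16\hat r$ or more. The others start in at most $\kappa q$ cells, and each such cell lies within $16\hat r$ of only $O(1)$ groups.

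The tree in a group is built as follows. Let $X$ be the set of ends to be connected. For each $r\le\hat r$, pick a representative in $X$ from every $r$-cell that meets $X$. For $r<\hat r$, join each of these to the representative of the $2r$-cell containing it, at cost at most $4r$. This connects $X$, and we take a spanning tree of the result.

At most $2x_r$ of the $r$-cells contain an end of a crossing edge, and each meets $O(1)$ groups. By (b), Step 3 costs $O(P(B))$.

**Step 4: Reuse old pins.** Call a pin of $S$ *strong* if it has an edge of cost at least $\gamma R/2$ that leaves $S$. Let $u$ be an end of a remaining crossing edge that is not a pin of $S$. If seven strong pins lie within $\gamma^2R$ of $u$, choose one of them, $p$. Move the crossing edges at $u$ to $p$, and add one or two copies of the edge $up$ to restore the parities. Do this for every such $u$.

By (c), $u$ and $p$ lie in the same child. So the moved edges are still crossing, and $up$ is not. The step costs $O(q\gamma^2R)$.

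### 4.2. Counting the pins

**Lemma 4.3** *If all ancestors of a cluster $S'$ selected good indices, then $S'$ has at most $M=O(q\log(1/\gamma))$ pins.*

Proof: Say that a cluster $S$ *creates* a vertex that is not a pin of $S$ but is an end of a crossing edge after Step 4. Every pin of $S'$ is created by a proper ancestor of $S'$, and every cluster creates $O(q)$ vertices.

Let $S'$ have scale $R'$. Call an ancestor of scale $R$ *remote* if $\gamma^2R\ge8R'$. Only $O(\log(1/\gamma))$ ancestors are not remote. For a remote ancestor, any two points of $S'$ are within $\gamma^2R$ of each other.

List from the top down the remote ancestors that create a vertex of $S'$. Let $S$, of scale $R$, be any of them except the first, and let $u\in S'$ be created by $S$. A vertex $p\in S'$ created earlier is a pin of $S$. By (c), the crossing edge at $u$ has its other end outside $B(p,\gamma R)$, so it costs at least $\gamma R-\gamma^2R\ge\gamma R/2$. Hence $u$ is a strong pin of every lower cluster that contains it.

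Once seven such vertices exist, Step 4 prevents all further remote ancestors from creating a vertex of $S'$. So the remote ancestors create $O(q)$ pins of $S'$ in all. ■

### 4.3. Bounding the cost

**Lemma 4.4** *For any ball $B$ of scale $R$, the expected number of clusters of scale $R$ that meet $B$ is $O(1)$.*

Proof: Consider a cluster of scale $R'>R$ that meets $B$, and condition on the radii of the scales above $R'$. The selected partition is a random partition conditioned on an event of probability at least $1/2$. So it splits $B$ with probability $O(R/R')$.

If it does, $O(1)$ children meet $B$. Otherwise only one does. The expected number of clusters meeting $B$ thus grows by a factor $1+O(R/R')$ at this scale. The product of these factors is $O(1)$. ■

**Lemma 4.5** *For suitable $q$ and $\gamma$, with probability at least $7/8$ all the final graphs satisfy condition 3 of Theorem 4.1.*

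Proof: Steps 1 and 2 add no cost. By Lemma 4.4, the expected cost of all applications of Step 3 is $O(\sum_BP(B))$, where the sum is over the balls of all scales.

A term of $P(B)$ with $r=R/2^j$ has $qR\le L(B,r)=O(2^{jd}R)$. So $j\ge j_0$, where $j_0$ tends to infinity with $q$. By Lemma 2.2,

$$\sum_BP(B)=O\Big(\Delta\sum_{j\ge j_0}j\,2^{-j}\Big).$$

By Markov's inequality we can choose $q$ so that, except with probability $1/(8\mu)$, the applications of Step 3 cost at most $\epsilon\Delta/3$ in all.

For Step 4, let $\Delta'$ be the excess of the *final* graph, and apply Claim 2.1 to that graph. Suppose Step 4 changes something in a cluster of scale $R$. The seven strong pins give seven distinct edges of the final graph. Each costs at least $\gamma R/2$, and all have an end in one ball of radius $\gamma^2R$. Claim 2.1 with $\lambda=\gamma R/4$ shows that one of them has deficit more than $\gamma R/4$. Charge the cost $O(q\gamma^2R)$ of the step to this edge.

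An edge is charged by at most two clusters of each scale. Summing a geometric series, its total charge is $O(q\gamma)$ times its deficit. For small $\gamma$ we obtain

$$\Delta'\le\Delta+\epsilon\Delta/3+\epsilon\Delta'/3,$$

and hence $\Delta'\le(1+\epsilon)\Delta$. ■

### 4.4. Finding the clusters among the candidates

**Lemma 4.6** *The hierarchy is admissible with probability at least $7/8$.*

Proof: Fix a point and at most $h$ consecutive scales, and consider the indices selected by the clusters that contain the point. Each trial succeeds with conditional probability at least $1/2$. So the probability that these indices sum to more than $4h$ is at most that of seeing fewer than $h$ heads in $4h$ fair coin tosses, which is at most $e^{-h/2}$. The probability that this happens for some point and some $h$ consecutive scales (or for all scales, if there are fewer than $h$) is at most $n\nu e^{-h/2}<1/16$.

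Next, consider the event that some radius $\rho_{R,i}$ with $i\le4h$ lies within $8R/2^h$ of a distance between two points. Its probability is at most $64h\nu n^2/2^h<1/16$. If it does not occur, no such $\Pi_{R,i}$ separates two points at distance at most $8R/2^h$.

Suppose neither event occurs. A cluster of scale $R'<R_{\max}$ containing $v$ is the intersection of the selected parts containing $v$ at all scales above $R'$. The part at scale $2R'$ has diameter at most $8R'$, so no selected partition of scale above $2^hR'$ splits it. These scales can be omitted from the intersection, and the cluster is a candidate. ■

Finally, delete pairs of parallel edges until all multiplicities are one or two. Theorem 4.1 follows from Lemmas 4.3, 4.5 and 4.6.

## 5. A $(1+\epsilon)$-approximation Algorithm

Take $\mu=1$ and unit weights, and let $H$ be an optimum solution. For a tree or a tour, let $s=t$ be the root. If no root is given, we try all points. Run the algorithm of Lemma 3.2 and return the cheapest listed system of weight at least $k$.

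By Theorem 4.1, with probability at least $3/4$ its cost is at most $c(H)+\epsilon(c(H)-c(s,t))$. A spanning tree or an Euler walk of it is the required solution. This proves part (2) of Theorem 1.1, and part (1) apart from the sharper running time.

The exponent depends on $d$ and $\epsilon$ because a state names its open vertices exactly. For part (1), approximate names suffice. As in [9], guess the vertex of $H$ farthest from $s$ and discard all points that are farther away. The packing bound continues to hold, and now $R_{\max}\le4c(H)$.

Take nested nets of $V$, and attach each net point to a nearest point of the next coarser net. For every power of two $\sigma$, this gives a partition of $V$ into *$\sigma$-boxes* of diameter at most $4\sigma$, which refines the partition for $2\sigma$. For $\sigma\le 1$ the boxes are single points.

Let $\eta<1$ be a power of two. In the state for a candidate of scale $R$, list the open vertices by their $\eta R$-boxes only, and mark the entries that are $s$ and $t$. Price an added edge at the largest distance between the two boxes named for its ends, and minimize the total price. Since the boxes are nested, the states of the children and the choices made still determine the state of the parent. The real cost of a solution is at most its price.

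A candidate meets $O(\eta^{-d})$ boxes. Apart from the weight, there are therefore $(M/\eta)^{O(M)}$ states. Once the rest of the children's states is fixed, their weights can be combined one child at a time.

Let $H'$ be the graph of Theorem 4.1. Its price exceeds its cost by $O(M^2\eta R)$ for each cluster of scale $R$ that meets $U$. There are at most $n$ such clusters. Also, $U$ is covered by $|N_R|=O(1+c(H)/R)$ balls of scale $R$, so by Lemma 4.4 the expected number of such clusters is $O(1+c(H)/R)$. Summing over $R\le4c(H)$, the expected overcharge is $O(M^2\eta\,c(H)\log n)$.

Choose $\eta=\Theta(\epsilon/(M^2\log n))$ so that the overcharge exceeds $\epsilon c(H)$ with probability at most $1/4$. With probability at least $1/2$, the result then costs at most $(1+2\epsilon)c(H)$.

The running time is a fixed polynomial times $(2\log n)^{g}$, where $g$ depends only on $d$ and $\epsilon$. This last factor is at most $n$ times a function of $g$. Halving $\epsilon$ completes the proof of part (1).

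## 6. On budgets and latency

### 6.1. Keeping within a budget

We prove part (3). Guess the largest prize $p$ in an optimum solution. Set all larger prizes to zero, and round the others down to multiples of $\epsilon p/n$. This loses at most an $\epsilon$ fraction of the optimum and gives polynomially bounded integer weights. Let $Q$ be the weight of the optimum solution.

We cut this solution into $\mu=O(1/\epsilon)$ edge-disjoint connected pieces. Each piece has two *ends* $s_a,t_a$, possibly equal, and meets the other pieces only at its ends. Its remaining vertices weigh at most $2\epsilon Q$.

A walk is first shortcut to a simple path or cycle. We then cut it at each vertex where the accumulated weight passes a multiple of $\epsilon Q$.

In a tree, repeatedly mark a lowest vertex whose remaining subtree weighs more than $\epsilon Q$, and set that subtree aside. Also mark the root and all lowest common ancestors of marked vertices. There are $O(1/\epsilon)$ marks. Each component left by removing the marked vertices weighs at most $\epsilon Q$ and has at most two marked neighbors.

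A component with two marked neighbors forms a piece together with them, and so does an edge between two marked vertices. The components with one marked neighbor are bundled at that neighbor into pieces of weight at most $2\epsilon Q$, not counting the neighbor. This can be done with $O(1/\epsilon)$ bundles in all.

Let $\Delta_{\max}$ be the largest excess of a piece. Replace that piece by the edge between its ends, or by a single point if they coincide. This saves $\Delta_{\max}$ and loses weight at most $2\epsilon Q$. Now apply Theorem 4.1 to the $\mu$ pieces with accuracy $1/\mu$. The added cost is at most $\Delta_{\max}$, so the resulting system respects the budget.

The algorithm tries all lists of $O(1/\epsilon)$ pairs that form an $s$–$t$ walk, or a connected graph containing the root. For each it applies Lemma 3.2, and it returns the heaviest system whose total cost is within the budget. With probability at least $3/4$ the prize is at least $1-3\epsilon$ times the maximum. Rescaling $\epsilon$ proves part (3).

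### 6.2. Minimizing latency

We prove part (4). Let OPT be the minimum latency. Put $\tau_j=\epsilon(1+\epsilon)^j$ for $j=0,\dots,m$, where $\tau_m$ is the first such value to exceed $n$ times the diameter. Suppose the optimum has reached $k^*_j$ points by time $\tau_j$, so that $k^*_m=n$. Throughout the interval $(\tau_j/(1+\epsilon),\tau_j)$ at least $n-k^*_j$ points are waiting. Hence

$$\sum_j\epsilon\tau_j(n-k^*_j)\le(1+\epsilon)\,\text{OPT}. \tag{3}$$

Let $K=\lceil1/\epsilon^2\rceil$. Divide the indices into blocks of $K$ consecutive values, where the first and last blocks may be shorter. We try all $K$ offsets. Let $f(j)$ be the first index in the block of $j$, and define $u_j=(1+\epsilon)\tau_j+4\tau_{f(j)}$.

**Claim 6.1** *For each block $J$ we can find in polynomial time, with probability at least $3/4$, a walk from the root and numbers $k_j\le n$ for $j\in J$ with the following properties. The walk reaches at least $k_j$ points by time $(1+\epsilon)\tau_j$. If $m\in J$ then $k_m=n$. Finally,*

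$$\sum_{j\in J,\ j<m}(u_{j+1}-u_j)(n-k_j)\le\sum_{j\in J,\ j<m}(u_{j+1}-u_j)(n-k^*_j).$$

Proof: Cut the optimum at the last point reached by time $\tau_j$, for each $j\in J$, and discard what follows the last cut. This gives at most $K$ consecutive walks starting at the root. Let $A_a$ be the set of points first reached on the $a$th walk. Apply Theorem 4.1 with accuracy $\epsilon/2$.

For the walk that ends at the cut for $j$, let $\ell_a$ be the edge costs rounded up, in units of $\epsilon\tau_j/(2Kn^2)$. A graph of a system has at most $n^2$ edges. So the profile is polynomially bounded, and the rounded cost up to the cut for $j$ is at most $(1+\epsilon)\tau_j$.

Try all choices of ends and apply Lemma 3.2. Some listed system then meets all the deadlines with $k_j=k^*_j$. Among the listed systems that meet the deadlines, and have $k_m=n$ if $m\in J$, return one with the least sum. ■

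By repetition, the claim can be made to succeed for all blocks and offsets with probability at least $1/2$. Follow the walks of the blocks in order. Stop each at the last point reached by its final deadline, and return to the root.

Since $(1+\epsilon)^K\ge2$, the walk for the block of $j$ starts by time $4\tau_{f(j)}$. So at least $k_j$ points have been reached by time $u_j$, and the latency is at most

$$u_0(n-1)+\sum_{j<m}(u_{j+1}-u_j)(n-k^*_j).$$

The first term is at most $\epsilon\,\text{OPT}$, because $u_0\le6\epsilon$ and $\text{OPT}\ge16(n-1)$. An index $j<m$ ends a block for just one of the $K$ offsets. So the average of $u_{j+1}-u_j$ over the offsets is at most

$$(1+\epsilon)\epsilon\tau_j+4\tau_{j+1}/K\le(1+\epsilon)(1+4\epsilon)\,\epsilon\tau_j .$$

By (3), the best offset gives latency at most $\big((1+\epsilon)^2(1+4\epsilon)+\epsilon\big)\,\text{OPT}$. Rescaling $\epsilon$ completes the proof of Theorem 1.1.
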